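\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Emp}{\widehat{\mathcal{R}}_N}
\newcommand{\Hk}{\mathcal{H}_\kappa}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Tr}{Tr}

\title{QuaRK Revisited: Short Proofs of the Learning Guarantees\\ for a Quantum Reservoir Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum reservoirs turn a time series into a vector of measured features, on which a classical readout is trained. For the reservoir kernel learner \textsc{QuaRK}, Aaraba, Cherkaoui, Ahmad and Wang proved a uniform generalization bound on $\beta$-mixing data, together with an interpolation theorem. Their proofs rest on a Rademacher theorem for dependent samples and on the Johnson--Lindenstrauss lemma. We give short proofs that use neither. For generalization, the sampling errors of all readouts are controlled by the norm of a single average in a Hilbert space. That average is a martingale plus a bias that is bounded directly by the mixing coefficient. The original bound follows with its constants, and with its Rademacher term deleted. For interpolation, one derivative shows that a weakly driven qubit records the cosine transform of its input window. The conclusion then holds with probability one, for any number of qubits.
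\end{abstract}

\section{Introduction}\label{sec:intro}

Learning from a time series usually means learning from one trajectory, so the training examples are dependent and each of them shows only a finite part of the past. Reservoir computing handles the past with a fixed dynamical system and trains only a readout. Risk bounds for this scheme have been obtained through Rademacher complexities, for classical reservoirs~\cite{GGO} and for quantum ones~\cite{CAM}.

Aaraba et al.~\cite{quark} carried out such an analysis for \textsc{QuaRK}, a contractive quantum reservoir with a Mat\'ern kernel readout. Their main guarantee \cite[Theorem~2]{quark} bounds the generalization gap uniformly over a ball of readouts. Its proof imports a theorem of Mohri and Rostamizadeh~\cite{MR}, which combines independent blocks~\cite{Yu}, symmetrization and McDiarmid's inequality, and then applies Talagrand's contraction lemma. A companion result \cite[Theorem~1]{quark} shows that the training set can be fitted exactly. Its proof uses the Johnson--Lindenstrauss (JL) lemma and a term-by-term estimate of the reservoir state. We know of no other proof of either theorem.

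In this work we prove both theorems directly, with ideas that have precedents in other settings. First, the squared loss is linear in a tensor square of the features. This has been used for discrepancies and kernel ridge regression~\cite{VKL,SJ}. The closest use is by Kostic et al.~\cite{Kostic}, who bound three covariance terms separately and treat mixing by blocks. Second, mixing can be handled by a martingale and a conditional bias, as Agarwal and Duchi~\cite{AD} do for online algorithms; see~\cite{KVR} for a Hilbert-valued martingale method for Markov chains. The tail bound we need is due to Pinelis~\cite{Pinelis}, and we include its proof. Third, linear reservoirs separate inputs through a generating function~\cite{GO}, and derivatives give injectivity criteria for quantum reservoir filters~\cite{MO}. Our contributions are the following.
\begin{enumerate}
\item We reduce the generalization theorem to one vector average by placing the features and the label in one suitably weighted vector. No empirical process theory, blocking or coupling is needed.
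\item We reduce the separation of windows, which is the main step of the interpolation theorem, to one derivative at the zero projection.
\item We obtain stronger statements from these shorter arguments. The Rademacher term, the restriction on the confidence level and the lower bound on the number of qubits all disappear.
\end{enumerate}

Section~\ref{sec:framework} fixes the learning problem, Section~\ref{sec:method} recalls the model and states the results, Section~\ref{sec:comparison} compares the proofs, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{app:analysis}.

\section{Framework and background}\label{sec:framework}

\subsection{Notation}
Time runs over the integers $t\le 0$. For an input sequence $\x=(x_t)_{t\le0}$ in $\R^d$, its last window of length $w\ge1$ is $\x^w=(x_{-w+1},\dots,x_0)$. We index the entries of every window in this way. The Euclidean and trace norms are $\|\cdot\|_2$ and $\|\cdot\|_1$. In a Hilbert tensor product, $\langle a\otimes a,q\otimes q\rangle=\langle a,q\rangle^2$. Logarithms are natural.

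\subsection{Learning temporal data processes}\label{subsec:data}
Let $((X_t,Y_t))_{t\le0}$ be a stationary process with $X_t\in\R^d$ and $|Y_t|\le\Upsilon_Y$, where $\Upsilon_Y>0$, and put $\mathbf X=(X_t)_{t\le0}$. A \emph{strided dataset} $\{(\x_i,y_i)\}_{i=1}^N$ with gap $g\ge0$ is given by deterministic times $t_1<\dots<t_N\le0$ with $t_{i+1}-t_i=w+g$ and by
\[
\x_i=(X_{t_i-w+1},\dots,X_{t_i}),\qquad y_i=Y_{t_i}.
\]
The risk, window risk and empirical risk of a predictor $H$ are
\[
\Risk(H)=\E\big(H(\mathbf X)-Y_0\big)^2,\quad
\Risk^w(H)=\E\big(H(\mathbf X^w)-Y_0\big)^2,\quad
\Emp(H)=\frac1N\sum_{i=1}^N\big(H(\x_i)-y_i\big)^2.
\]

For two $\sigma$-fields $\mathcal U,\mathcal V$, let $\beta(\mathcal U,\mathcal V)=\sup_C|P(C)-P'(C)|$, where $P$ is their joint law on $\mathcal U\otimes\mathcal V$ and $P'$ is the product of its marginals. The integrals of a $[-1,1]$-valued function under $P$ and $P'$ therefore differ by at most $2\beta(\mathcal U,\mathcal V)$. As in~\cite{quark}, the mixing coefficient of the process is
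\[
\beta(g)=\sup_{t\le0}\ \beta\Big(\sigma\big((X_u,Y_u):u\le t-g\big),\ \sigma\big((X_u,Y_u):u\ge t\big)\Big).
\]

\section{Methodology}\label{sec:method}

Sections~\ref{subsec:embedding} and~\ref{subsec:readout} recall the model of~\cite{quark}. As in both theorems there, the features are exact expectation values. Section~\ref{subsec:analysis} states the guarantees.

\subsection{Quantum reservoir embedding}\label{subsec:embedding}
A sub-reservoir has $n\ge1$ qubits, a contraction factor $\lambda\in(0,1)$ and the reset state $\rho_+=|+\rangle\langle+|^{\otimes n}$. On reading $x\in\R^d$, its density operator is updated by
\begin{equation}\label{eq:T}
T(\rho,x)=\lambda V(x)\rho V(x)^\dagger+(1-\lambda)\rho_+,\qquad
V(x)=W\bigotimes_{j=1}^nR_y\big(\pi\tanh((\Pi x)_j)\big),
\end{equation}
where, for a set $E$ of pairs of qubits,
\[
W=\prod_jR_x(\vartheta_x^j)\prod_jR_z(\vartheta_z^j)\prod_{(i,j)\in E}R_{zz}(\vartheta_{zz}^{ij}).
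\]
The gates are the usual Pauli rotations, such as $R_y(\theta)=e^{-\mathrm i\theta\sigma_y/2}$. The entries of $\Pi\in\R^{n\times d}$ are $\mathcal N(0,1/n)$, the angles $\vartheta$ are uniform on $(-\pi,\pi)$, and all are independent.

There are $R\ge1$ sub-reservoirs $T_1,\dots,T_R$, with their own angles and factors $\lambda_r$. Put $\lambda_\star=\max_r\lambda_r$. For a window $\x$, let $H^{T_r}(\x)$ be the state reached from $\rho_+$ after reading $\x$. By~\eqref{eq:T}, reading a common input multiplies the trace distance of two states by $\lambda_r$. Hence, for a semi-infinite $\x$, the state $H^{T_r}(\x)=\lim_{w\to\infty}H^{T_r}(\x^w)$ exists, does not depend on the initial state, and satisfies
\begin{equation}\label{eq:forget}
\|H^{T_r}(\x)-H^{T_r}(\x^w)\|_1\le2\lambda_\star^w.
\end{equation}
The joint state is $H^T(\x)=\bigotimes_rH^{T_r}(\x)$.

\subsection{Reading out the reservoir}\label{subsec:readout}
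A set $\Obs$ of $k$-local Pauli observables is measured on each sub-reservoir. This defines the moment map $m$ and the features
\[
\Phi(\x)=m(H^T(\x))=\big(\Tr[O\,H^{T_r}(\x)]\big)_{O\in\Obs,\ r\le R}\in\R^{R|\Obs|}.
\]
The kernel is $\kappa(\rho,\rho')=\varphi(\|m(\rho)-m(\rho')\|_2)$. Here $\varphi$ is the Mat\'ern profile with parameters $\nu>1$ and $\xi>0$, given by $\varphi(0)=1$ and $\varphi(s)=2^{1-\nu}z^\nu K_\nu(z)/\Gamma(\nu)$ for $z=\sqrt{2\nu}\,s/\xi>0$. The classical formula
\[
K_\nu(z)=K_{-\nu}(z)=\tfrac12(2/z)^\nu\int_0^\infty u^{\nu-1}e^{-u-z^2/(4u)}\,du
\]
(see \cite[Eq.~10.32.10]{DLMF}) says that $\varphi$ is a mixture of Gaussians:
\begin{equation}\label{eq:mixture}
\varphi(s)=\frac1{\Gamma(\nu)}\int_0^\infty\exp\Big(-\frac{\nu s^2}{2\xi^2u}\Big)\,u^{\nu-1}e^{-u}\,du.
\end{equation}

Let $\Hk$ be the reproducing kernel Hilbert space of $\kappa$. It is separable, since $\kappa$ is continuous on a separable space. Let $\Hk(\Lambda)$ be its closed ball of radius $\Lambda>0$. A readout $h\in\Hk$ gives the predictor $H^T_h=h\circ H^T$. With $\psi(\x)=\kappa(H^T(\x),\cdot)$, we have
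\begin{equation}\label{eq:psi}
H^T_h(\x)=\langle h,\psi(\x)\rangle,\qquad
\langle\psi(\x),\psi(\x')\rangle=\varphi\big(\|\Phi(\x)-\Phi(\x')\|_2\big),\qquad
\|\psi(\x)\|=1.
\end{equation}

\subsection{Learning theoretic analysis}\label{subsec:analysis}

\subsubsection{Effective task learning}
The first result concerns the fit to a fixed dataset. It is proved in Appendix~\ref{app:effective}.

\begin{theorem}[Effective learning]\label{thm:effective}
Fix $n,R\ge1$ and $\lambda_1,\dots,\lambda_R\in(0,1)$, and let $\Obs$ contain the observable $\sigma_z$ of the first qubit. Fix $N$ windows with labels $|y_i|\le\Upsilon_Y$, such that equal windows have equal labels. With probability one over $\Pi$ and the angles, there is $\Lambda^\star>0$ such that, for all $\Lambda\le\Lambda^\star$,
\[
\min_{h\in\Hk(\Lambda)}\Emp(H^T_h)\le\Upsilon_Y^2\Big(1-\frac\Lambda{\Lambda^\star}\Big)^2.
\]
\end{theorem}

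Theorem~1 of~\cite{quark} reaches this conclusion with probability $1-\delta_{\rm pr}$ when $n=\Omega(\varepsilon_{\rm pr}^{-2}\log(wN/\delta_{\rm pr}))$. Its proof takes $\Obs$ to contain all one-qubit Paulis, and it draws the $\lambda_r$ at random, a case we cover by conditioning on them. The consistency of the labels is implicit there. It is necessary, because the empirical risk must vanish at $\Lambda=\Lambda^\star$.

\subsubsection{Generalization analysis on weakly-dependent data}
Now the reservoir and the kernel are fixed and the data are random. Write
\[
B=\Lambda+\Upsilon_Y,\qquad
\tau_w=\frac{4\Lambda B}{\xi}\sqrt{\frac{\nu R|\Obs|}{\nu-1}}\;\lambda_\star^w.
\]
The next two statements are proved in Appendix~\ref{app:generalization}.

\begin{theorem}[Generalization on weakly-dependent data]\label{thm:generalization}
Take a strided dataset of any size $N\ge1$ as in Section~\ref{subsec:data}, and any $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\Hk(\Lambda)$ satisfies
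\begin{equation}\label{eq:main}
\big|\Risk(H^T_h)-\Emp(H^T_h)\big|\le
B^2\min\bigg\{1,\ 2\sqrt{\frac{\log(4/\delta)}N}+\frac{4\beta(g)}\delta\bigg\}+\tau_w.
\end{equation}
\end{theorem}

\begin{corollary}[The original generalization theorem]\label{cor:original}
Suppose also that $N=2\mu$ is even and that $\delta'=\delta-4(\mu-1)\beta(g)>0$. With probability at least $1-\delta$, every $h\in\Hk(\Lambda)$ satisfies
\begin{equation}\label{eq:original}
\big|\Risk(H^T_h)-\Emp(H^T_h)\big|\le
4\sqrt2\,\frac{\Lambda B}{\sqrt N}+3B^2\sqrt{\frac{\log(4/\delta')}N}+\tau_w.
\end{equation}
This remains true when the first term on the right is deleted.
\end{corollary}

Inequality~\eqref{eq:original} is exactly \cite[Theorem~2]{quark}. In~\eqref{eq:main}, sampling, dependence and truncation each contribute one term. At a fixed confidence level, the first two terms are $O(N^{-1/2})$ as soon as $\beta(g)=O(N^{-1/2})$, whereas the hypothesis $\delta'>0$ requires $\beta(g)=O(N^{-1})$.

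\section{Comparison with the original analysis}\label{sec:comparison}

For generalization, we keep the split of~\cite{quark} into a sampling error and a truncation error. The original treatment of the sampling error needs the mixing coefficients of the window process, the theorem of~\cite{MR}, Talagrand's lemma and the Rademacher complexity of a kernel ball. We use the Cauchy--Schwarz inequality, the convexity argument of Claim~\ref{cl:tail} and the definition of $\beta$. For the truncation error, the inequality $1-e^{-u}\le u$ replaces Bochner's theorem, the differentiation of a spectral integral and the expansion of $K_\nu$ at zero.

For interpolation, we keep two steps of~\cite{quark}: analyticity reduces separation to finding one good parameter value, and an interpolant is rescaled to fit the norm budget. The search for that parameter value is replaced by the identity~\eqref{eq:cosine}. There is no JL event, no analysis of the last differing lag and no tail estimate for small $\lambda$.

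No lemma of~\cite{quark} is used. Beyond basic probability and Hilbert space theory, Theorem~\ref{thm:generalization} relies only on the integral formula~\eqref{eq:mixture}. Theorem~\ref{thm:effective} also uses the two classical facts stated in Appendix~\ref{app:effective}, whose counterparts are used in~\cite{quark} as well.

\section{Conclusion}\label{sec:conclusion}

Both guarantees for \textsc{QuaRK} follow from a linearization. The squared loss is linear in one tensor, so uniform convergence becomes the concentration of one average. The reservoir is linear to first order in its input gain, so separating windows becomes the linear independence of cosines.

The first argument is specific to the squared loss, which is the loss in the original theorem. The second gives no bound on $\Lambda^\star$, and neither does the original. Such a bound would be a natural step toward guarantees with finitely many measurement shots.

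\appendix
\section{Material related to learning-theoretic analysis}\label{app:analysis}

\subsection{Proof of Theorem~\ref{thm:effective}}\label{app:effective}
We use two classical facts.
\begin{enumerate}
\item[(a)] A real-analytic function on a Euclidean space that is not identically zero vanishes only on a Lebesgue null set~\cite{Mityagin}.
\item[(b)] For $c>0$ and distinct points $z_i$ of a Euclidean space, the matrix $(e^{-c\|z_i-z_j\|_2^2})_{i,j}$ is positive definite \cite[Theorem~6.10]{Wendland}.
\end{enumerate}

\begin{proposition}[Separation of windows]\label{prop:separation}
In the setting of Theorem~\ref{thm:effective}, two fixed windows $\x\ne\x'$ satisfy $\Phi(\x)\ne\Phi(\x')$ almost surely.
\end{proposition}

\begin{proof}
Consider the expectation of $\sigma_z$ on the first qubit of the first sub-reservoir. Let $f(\Pi,\vartheta)$ be its value after reading $\x$ minus its value after reading $\x'$. By~\eqref{eq:T}, $f$ is real-analytic in all its arguments. Since $(\Pi,\vartheta)$ has a density, by (a) it suffices to show that $f\not\equiv0$.

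Choose $p\in\R^d$ so that the numbers $p^\top(x_t-x'_t)$ are not all zero. Let the first row of $\Pi$ be $\varepsilon p^\top$, let $\vartheta_x^1=\alpha$, and set all other rows and angles to zero. The gates then act only on the first qubit. With $\lambda=\lambda_1$, its Bloch vector obeys
\[
b_{-w}=e_x,\qquad
b_t=\lambda\,\mathsf R_x(\alpha)\,\mathsf R_y\big(\pi\tanh(\varepsilon p^\top x_t)\big)\,b_{t-1}+(1-\lambda)e_x,
\]
where $\mathsf R_x,\mathsf R_y$ are the rotations of $\R^3$ about the basis vectors $e_x,e_y$. At $\varepsilon=0$ we have $b_t=e_x$ for all $t$. Since $\mathsf R_y'(0)e_x=-e_z$, the derivative $\dot b_t$ with respect to $\varepsilon$ at $0$ satisfies
\[
\dot b_{-w}=0,\qquad
\dot b_t=\lambda\,\mathsf R_x(\alpha)\big(\dot b_{t-1}-\pi(p^\top x_t)e_z\big).
\]
Thus $\dot b_0=-\pi\sum_{j=1}^w\lambda^j(p^\top x_{1-j})\,\mathsf R_x(j\alpha)e_z$. Taking the $z$-component for both windows gives
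\begin{equation}\label{eq:cosine}
\frac{\partial f}{\partial\varepsilon}\Big|_{\varepsilon=0}
=-\pi\sum_{j=1}^w\lambda^j\,p^\top(x_{1-j}-x'_{1-j})\cos(j\alpha).
\end{equation}
This cosine polynomial has a nonzero coefficient, so it is nonzero for some $\alpha$. Hence $f\not\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:effective}]
By Proposition~\ref{prop:separation}, the finitely many distinct windows almost surely have distinct features. Their Gram matrix is then positive definite, by~\eqref{eq:mixture} and (b). So some linear combination $h^\star$ of the $\psi(\x_i)$ satisfies $H^T_{h^\star}(\x_i)=y_i$ for all $i$. Put $\Lambda^\star=\|h^\star\|$, or $\Lambda^\star=1$ if $h^\star=0$. The readout $(\Lambda/\Lambda^\star)h^\star$ lies in $\Hk(\Lambda)$, and its $i$th squared error is $(1-\Lambda/\Lambda^\star)^2y_i^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:generalization}}\label{app:generalization}

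\subsubsection{A useful result}
The following is the Hilbert space case of an inequality of Pinelis~\cite{Pinelis}. We prove it by applying Hoeffding's chord argument~\cite{Hoeffding} to the hyperbolic cosine used by Pinelis.

\begin{claim}[Martingale tail bound]\label{cl:tail}
Let $D_1,\dots,D_N$ be martingale differences for a filtration $(\F_i)$, with values in a real separable Hilbert space and with $\|D_i\|\le c$. Put $S_i=D_1+\dots+D_i$. Then $\Pr(\|S_N\|\ge\gamma)\le2e^{-\gamma^2/(2Nc^2)}$ for all $\gamma>0$.
\end{claim}

\begin{proof}
Let $\eta=\gamma/(Nc^2)$. The function $u\mapsto\cosh(\eta\sqrt u)$ is a power series with nonnegative coefficients, so it is increasing and convex on $[0,\infty)$. With $s=\|S_{i-1}\|$,
\[
\|S_i\|^2\le s^2+2\langle S_{i-1},D_i\rangle+c^2.
\]
The right side lies in $[(s-c)^2,(s+c)^2]$, and its mean given $\F_{i-1}$ is the midpoint of this interval. Bounding the convex function by its chord gives
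\[
\E\big[\cosh(\eta\|S_i\|)\,\big|\,\F_{i-1}\big]
\le\frac{\cosh(\eta(s-c))+\cosh(\eta(s+c))}2=\cosh(\eta s)\cosh(\eta c).
\]
Hence $\E\cosh(\eta\|S_N\|)\le\cosh(\eta c)^N\le e^{N\eta^2c^2/2}$. Markov's inequality and $\cosh(\eta\gamma)\ge e^{\eta\gamma}/2$ finish the proof.
\end{proof}

\subsubsection{Bounding the sampling error}
In $\Hk\oplus\R$, define
\[
a_h=\frac1{\sqrt B}\Big(\frac h{\sqrt\Lambda},\,-\sqrt{\Upsilon_Y}\Big),\qquad
q_i=\frac1{\sqrt B}\Big(\sqrt\Lambda\,\psi(\x_i),\,\frac{y_i}{\sqrt{\Upsilon_Y}}\Big),
\]
and let $Q_i=q_i\otimes q_i$. For $h\in\Hk(\Lambda)$, \eqref{eq:psi} gives $\|a_h\|\le1$, $\|q_i\|\le1$ and
\[
\big(H^T_h(\x_i)-y_i\big)^2=B^2\langle a_h,q_i\rangle^2=B^2\langle a_h\otimes a_h,Q_i\rangle\in[0,B^2].
\]
By stationarity the $Q_i$ have a common mean $\bar Q$, and $\Risk^w(H^T_h)=B^2\langle a_h\otimes a_h,\bar Q\rangle$. The window and empirical risks both lie in $[0,B^2]$. Together with Cauchy--Schwarz, this gives, for all $h\in\Hk(\Lambda)$ at once,
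\begin{equation}\label{eq:reduction}
\big|\Risk^w(H^T_h)-\Emp(H^T_h)\big|\le B^2\min\{1,\Delta\},\qquad
\Delta=\Big\|\frac1N\sum_{i=1}^NQ_i-\bar Q\Big\|.
\end{equation}

Let $\F_i=\sigma(Q_1,\dots,Q_i)$, with $\F_0$ trivial, and let $M_i=\E[Q_i\mid\F_{i-1}]$. Then
\begin{equation}\label{eq:split}
\Delta\le\frac1N\Big\|\sum_{i=1}^N(Q_i-M_i)\Big\|+\frac1N\sum_{i=1}^N\|M_i-\bar Q\|.
\end{equation}

\paragraph{The martingale.}
Almost surely, $Q_i$ and $M_i$ lie in the closed convex hull of $\{q\otimes q:\|q\|\le1\}$. Any two elements of this hull have norm at most $1$ and a nonnegative inner product, so $\|Q_i-M_i\|\le\sqrt2$. By Claim~\ref{cl:tail}, the first term of~\eqref{eq:split} exceeds $2\sqrt{\log(4/\delta)/N}$ with probability at most $\delta/2$.

\paragraph{The bias.}
We have $M_1=\bar Q$. For $i\ge2$, let $U_i$ be the unit vector in the direction of $M_i-\bar Q$, or $0$ if this difference vanishes. Since $U_i$ is $\F_{i-1}$-measurable,
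\[
\E\|M_i-\bar Q\|=\E\langle U_i,M_i-\bar Q\rangle=\E\langle U_i,Q_i\rangle-\langle\E U_i,\E Q_i\rangle.
\]
The last two terms are the integrals of one $[-1,1]$-valued function under the joint law of $(U_i,Q_i)$ and under the product of its marginals. Now $U_i$ depends only on times up to $t_{i-1}$, and $Q_i$ only on times after $t_{i-1}+g$. So the difference is at most $2\beta(g)$. By Markov's inequality, the second term of~\eqref{eq:split} exceeds $4\beta(g)/\delta$ with probability at most $\delta/2$.

\medskip
Therefore, with probability at least $1-\delta$,
\begin{equation}\label{eq:Delta}
\Delta\le2\sqrt{\frac{\log(4/\delta)}N}+\frac{4\beta(g)}\delta.
\end{equation}

\subsubsection{Bounding the truncation error}
Let $\x$ be semi-infinite and put $s=\|\Phi(\x)-\Phi(\x^w)\|_2$. Pauli observables have operator norm $1$, so applying~\eqref{eq:forget} to each coordinate gives $s\le2\sqrt{R|\Obs|}\,\lambda_\star^w$. By~\eqref{eq:psi}, \eqref{eq:mixture} and the inequality $1-e^{-v}\le v$,
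\[
\|\psi(\x)-\psi(\x^w)\|^2=2\big(1-\varphi(s)\big)\le\frac{\nu s^2}{\xi^2}\,\frac{\Gamma(\nu-1)}{\Gamma(\nu)}=\frac{\nu s^2}{\xi^2(\nu-1)}.
\]
For $h\in\Hk(\Lambda)$ the predictions lie in $[-\Lambda,\Lambda]$, where the squared loss is $2B$-Lipschitz. Hence
\begin{equation}\label{eq:truncation}
\big|\Risk(H^T_h)-\Risk^w(H^T_h)\big|\le2B\Lambda\,\E\|\psi(\mathbf X)-\psi(\mathbf X^w)\|\le\tau_w.
\end{equation}
Theorem~\ref{thm:generalization} follows from~\eqref{eq:reduction}, \eqref{eq:Delta} and~\eqref{eq:truncation}.\qed

\subsubsection{Proof of Corollary~\ref{cor:original}}
If $N\le8$, then $1\le3/\sqrt N$. If $N\ge9$, the hypothesis $\delta>2(N-2)\beta(g)$ gives
\[
\frac{4\beta(g)}\delta<\frac2{N-2}\le\frac1{\sqrt N}.
\]
Since $1<\log(4/\delta)\le\log(4/\delta')$, in both cases the minimum in~\eqref{eq:main} is at most $3\sqrt{\log(4/\delta')/N}$. This is~\eqref{eq:original} without its first term, which is nonnegative.\qed

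\end{document}
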